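# Near-Optimal Detection of Hidden Markov Anomalies in Gaussian Noise without Learning the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of anomalous sequences from unlabeled, contaminated training data. Nominal sequences are standard Gaussian noise of length $T$. Anomalous ones also carry a signal driven by one of $M$ unknown hidden Markov chains with $k$ states, whose parameters may vary with the position. We prove that a semidefinite program without latent variables returns a randomized test that keeps a prescribed false alarm rate and comes within $\varepsilon$ of the power of the best test that knows the model. For fixed $k$ and $\varepsilon$, running time and sample size are quasi-polynomial. No rank, separation or mixing condition is needed, although estimating the density of such anomalies is as hard as learning parity with noise. The proof rests on a new zero-free region for hidden Markov likelihoods. The program uses polynomials of degree $(\log T)^{O(k)}$, and we show that this exponent must grow linearly in $k$.

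## 1. Introduction

In many monitoring tasks a fault appears as a faint signal that switches on and off at unknown times, and the training data contain such faults without labels. Görnitz et al. (2015) approached this situation with *hidden Markov anomaly detection* (HMAD), a one-class support vector machine whose score is maximized over hidden state sequences. In their controlled experiment, nominal sequences were Gaussian noise and anomalous ones contained hidden stretches with a shifted mean. HMAD saw no labels and yet performed about as well as the Bayes classifier. We ask whether such performance can be guaranteed for all hidden Markov anomalies without exponential search.

Existing theory does not answer this question. HMAD solves a non-convex problem locally, and its generalization bound grows with the number $k^T$ of state sequences. Later bounds for structured prediction avoid such factors (Cortes et al., 2016; Mustafa et al., 2021), but do not address this optimization problem or the power of a test.

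One could instead estimate the anomaly model and use its likelihood ratio. However, spectral methods need rank conditions (Mossel & Roch, 2006; Hsu et al., 2012), and the guarantees for EM are local (Yang et al., 2017). Other methods need conditional samples (Kakade et al., 2023) or control only the error per symbol (Sharan et al., 2018). In general, estimation is as hard as learning parity with noise. Finally, the optimal acceptance region is convex, so under Gaussian noise it has an approximating polynomial whose degree is of the order of the square root of the dimension (Klivans et al., 2008). Working with that degree takes time exponential in a power of $T$.

We show that estimation can be bypassed when the nominal data are standard Gaussian noise. For a fixed number of states and fixed accuracy, a convex one-class method attains nearly optimal power in quasi-polynomial time (Theorem 5). Transition probabilities and signal strengths are arbitrary, and the anomalies may be of polynomially many types.

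The main step concerns the likelihood itself. If its weights are at most polylogarithmic and the Gaussian input is rotated by a complex angle, then with high probability the likelihood has no zero up to an angle of $1/\mathrm{polylog}(T)$. This holds even if the hidden chain does not mix within $T$ steps.

Section 2 fixes the setting. Section 3 presents the zero-free region and the resulting polynomial approximations, and Section 4 derives the detector. Section 5 gives lower bounds, and Section 6 concludes. All proofs are in the supplementary material.

## 2. Anomaly Detection from Contaminated Data

Inputs are sequences $x=(x^1,\dots,x^T)$ with $x^t\in\mathbb R^d$. The nominal law is the standard Gaussian measure $\gamma$ on $\mathbb R^{dT}$.

**Definition 1** (HIDDEN MARKOV ANOMALIES). *Let $z^0=1,z^1,\dots,z^T$ be a Markov chain on $\{1,\dots,k\}$ with arbitrary transition probabilities $p_t(i,j)$, and let $\mu_t(i,j)\in\mathbb R^d$ be arbitrary. A $k$-state anomaly law is the law of*
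$$x^t=\mu_t(z^{t-1},z^t)+g^t,\qquad t=1,\dots,T,$$
*where $g\sim\gamma$ is independent of $z$. We write $\mathcal Q_{k,M}$ for the mixtures of at most $M$ such laws.*

The learner receives unlabeled i.i.d. sequences $x_1,\dots,x_n$ from
$$P=(1-\nu)\gamma+\nu Q,$$
where $Q\in\mathcal Q_{k,M}$ is unknown and $\nu\in(0,1]$ is the fraction of anomalies.

A *test* is a function $\phi:\mathbb R^{dT}\to[0,1]$, which raises an alarm on $x$ with probability $\phi(x)$. Its false alarm rate is $E_\gamma\phi$ and its power is $E_Q\phi$. Our benchmark is
$$\mathrm{pow}_Q(\alpha):=\sup\{E_Q\phi:\ E_\gamma\phi\le\alpha\},$$
which is attained by thresholding $dQ/d\gamma$. The idea of reaching it by testing $\gamma$ against the contaminated law $P$ is due to Blanchard et al. (2010).

## 3. Marginalized Latent Scores

The likelihood ratio sums over hidden sequences where HMAD maximizes. We therefore study the following version of the HMAD score, with position-dependent weights.

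**Definition 2** (BOUNDED LATENT SCORE). *Let $\Lambda\ge\log(2T)$. A $\Lambda$-bounded $k$-state score is a function*
$$Z(x)=\sum_{z^1,\dots,z^T}\exp\sum_{t=1}^T\Big(b_t(z^{t-1},z^t)+\langle w_t(z^{t-1},z^t),x^t\rangle\Big),\qquad z^0=1,$$
*with $|b_t(i,j)|\le\Lambda$ and $\|w_t(i,j)\|^2\le\Lambda$ for all $t,i,j$.*

Thus $\Lambda=O(\log T)$ already allows polynomially small transition probabilities. Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $k$.

### 3.1. A Zero-Free Region

Let $X,Y\sim\gamma$ be independent, and put $X_\theta:=X\cos\theta+Y\sin\theta$. For real $\theta$ we have $X_\theta\sim\gamma$. For complex $\theta$, we define $Z(X_\theta)$ by the formula above.

**Theorem 1** (ZERO-FREE REGION). *Let $Z$ be a $\Lambda$-bounded $k$-state score. With probability at least $1-e^{-\Lambda}$, the function $\theta\mapsto Z(X_\theta)$ has no zero in the complex disc $|\theta|<c\Lambda^{-10k}$, and $|\log Z(X_\theta)-\log Z(X)|\le C\Lambda T$ on this disc.*

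*Proof.* See Supplement A. □

*Remark 1.* A term-by-term estimate gives a radius of order $1/(\Lambda T)$. Arguments based on uniform contraction, as in Ruelle (1979), give a radius that shrinks with the smallest transition weight. Both are polynomially small in $T$ in our application.

*Remark 2.* A similar scale appears in the coin problem for bounded-width branching programs (Brody & Verbin, 2010; Steinberger, 2013). There the perturbed matrices remain stochastic, whereas ours do not. Our proof splits a chain into nearly isolated strands, in the spirit of Blackwell (1945) and Sonin (2008).

### 3.2. Polynomial Approximation

**Theorem 2** (LOW-DEGREE APPROXIMATION). *Let $L$ be a convex combination of at most $e^\Lambda$ scores $Z_a$, each a $\Lambda$-bounded $k$-state score with $E_\gamma Z_a\le2$. Let $1\le\beta\le e^\Lambda$ and $\tau\ge e^{-\Lambda}$, and put*
$$q:=\frac{L^\beta}{\tau^\beta+L^\beta}.$$
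*Then there is a polynomial $p$ of degree at most $C\beta^2\Lambda^{20k+8}$ with $\|p-q\|_{L^2(\gamma)}\le e^{-\Lambda}$.*

Theorem 1 also shows that sharp thresholds are stable under noise, without any normalization of the scores.

**Corollary 3** (NOISE STABILITY). *Let $f=\log Z-\log Z'$ for two $\Lambda$-bounded $k$-state scores, let $\rho\in\mathbb R$, and put $\phi=\mathbf 1[f>\rho]$. For all $\theta>0$,*
$$\Pr\big(\phi(X)\ne\phi(X_\theta)\big)\le C\Lambda^{10k+1}\theta+2e^{-\Lambda}+\gamma\big(|f-\rho|\le e^{-\Lambda}\big).$$

Both results are proved in Supplement B.

*Remark 3.* Random rotations were used by Kane (2011) to bound Gaussian noise sensitivity. The passage from zero-freeness to polynomials is the theme of Barvinok (2016). For $k=1$ the anomalies are Gaussian mixtures, for which related low-degree approximations appear in Gatmiry et al. (2024). Here the mixture has $Mk^T$ components, so even a logarithmic dependence on their number would give a degree of at least $T$.

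## 4. Convex Hidden Markov Anomaly Detection

### 4.1. Optimization Problem

Let $H(x)$ be the vector of orthonormal Hermite polynomials of degree at most $D$ in $dT$ variables. Its length is $N_D\le(dT+1)^D$. For a positive semidefinite matrix $W$, put
$$F_W(x):=\langle H(x),WH(x)\rangle .$$
These functions are exactly the sums of squares of polynomials of degree at most $D$, and $E_\gamma F_W=\operatorname{tr}W$. Pauwels & Lasserre (2016) used a score of this form for outlier detection.

**Problem 4** (SUM-OF-SQUARES ONE-CLASS PROBLEM). *Minimize, over $W\succeq0$ with $\operatorname{tr}W\le\alpha$,*
$$\frac1n\sum_{i=1}^n\max\big(0,\,1-F_W(x_i)\big).\tag{P}$$
*Given a solution $\hat W$, return the test $\hat\phi:=\min(1,F_{\hat W})$.*

### 4.2. Theoretical Analysis

**Theorem 5** (NEAR-OPTIMAL POWER WITHOUT LABELS). *Let $Q\in\mathcal Q_{k,M}$, $\nu\in(0,1]$ and $\alpha,\varepsilon,\delta\in(0,1)$. Suppose that*
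$$D\ge\frac{C}{\varepsilon^2}\log^{20k+8}\frac{2TM}{\alpha\varepsilon\nu},\qquad n\ge C\,\frac{N_D^2+\log(1/\delta)}{\varepsilon^2\nu^2}.$$
*Solve (P) to additive accuracy $\varepsilon\nu/4$ on an i.i.d. sample from $(1-\nu)\gamma+\nu Q$. Then:*

*(a) The false alarm rate satisfies $E_\gamma\hat\phi\le\alpha$ for every sample.*

*(b) With probability at least $1-\delta$, the power satisfies $E_Q\hat\phi\ge\mathrm{pow}_Q(\alpha)-\varepsilon$.*

*Proof.* See Supplement C. □

*Remark 4.* Theorem 2 alone does not give (b). Strong anomalies lie in a set of tiny Gaussian measure, where an $L^2(\gamma)$ approximation is uncontrolled. In the analysis we add noise to such an anomaly until its likelihood ratio is moderate, and detect it at that noise level. The process involved is that of stochastic localization (Eldan, 2013).

### 4.3. Optimization Algorithm

Problem 4 is a semidefinite program. The ellipsoid method solves it to the required accuracy with a number of arithmetic operations polynomial in $n$, $N_D$ and $\log(2+\max_i\|x_i\|)$. For fixed $k$ and $\varepsilon$, the smallest admissible $n$ and $N_D$ are at most
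$$\exp\Big(\mathrm{polylog}\frac{2dTM}{\alpha\nu}\Big).$$
The method needs only upper bounds on $k$ and $M$ and a lower bound on $\nu$. It never estimates a hidden state or a model parameter.

## 5. Limits of the Approach

The exponent of the logarithm in Theorem 5 is optimal for Problem 4 up to a constant factor.

**Theorem 6** (DEGREE LOWER BOUND). *There is an absolute constant $\varepsilon_0>0$ with the following property. For $d=1$, every $k\ge2$ and all sufficiently large $T$, there is $Q\in\mathcal Q_{k,1}$ such that, for $\alpha=1/2$ and $D\le c(\log T)^{k-1}$, every feasible $W$ satisfies*
$$E_Q\min(1,F_W)\le\mathrm{pow}_Q(1/2)-\varepsilon_0.$$

The next statement adapts the parity construction of Kearns et al. (1994) and Mossel & Roch (2006). It shows that estimating the model is harder than detection, and that the nominal law cannot be an arbitrary hidden Markov law.

**Proposition 7** (HARDNESS). *Assume that parities of $T-1$ uniform bits, with label noise $1/4$, cannot be distinguished from random labels in quasi-polynomial time. Let $d=M=\nu=1$ and $k=4$. Then no quasi-polynomial algorithm achieves either of the following with probability $2/3$ for all $Q$:*

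*(a) It outputs a density, evaluable in quasi-polynomial time, within total variation distance $1/50$ of $Q$.*

*(b) It meets the guarantees of Theorem 5 for $\alpha=1/2$ and $\varepsilon=1/10$, with $\gamma$ replaced by a certain known two-state law.*

Both statements are proved in Supplement D.

## 6. Conclusion

Hidden Markov anomalies in standard Gaussian noise can be detected almost as well as if their law were known. Unlabeled data and a convex program suffice, at quasi-polynomial cost for a fixed number of states and fixed accuracy.

The exponents are too large for practical use, and the result is not a guarantee for the original HMAD algorithm, whose maximized score is not analytic. It remains open whether another method achieves the same power in polynomial time.

# Supplementary Material

## A. Proofs of Results in Section 3.1

Multiplying $\Lambda$ by a constant changes only $c$ and $C$. In Supplements A and B we therefore assume that $\Lambda$ exceeds a large constant depending on $k$. Put $m=\lceil2\Lambda\rceil$, and define the *nodes*
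$$G(R):=\Big\{\tfrac R8\cos\tfrac{(2l+1)\pi}{2m+2}:\ 0\le l\le m\Big\}.$$

The norm of a matrix is its largest absolute row sum. Let $\wedge^rP$ be the matrix of $r\times r$ minors of $P$, and put $\omega_r(P):=\|\wedge^rP\|$. For a positive $k\times k$ matrix $A$, put
$$\kappa_r(A):=\max_{|S|=|S'|=r}\frac{|\det A[S,S']|}{\operatorname{per}A[S,S']}\le1,\qquad \kappa_{k+1}(A):=0,$$
where per denotes the permanent.

Both $\omega_r$ and $\kappa_r$ are submultiplicative. This follows from the Cauchy–Binet formula and from
$$\operatorname{per}(AB)[S,S']\ge\sum_{S''}\operatorname{per}A[S,S'']\operatorname{per}B[S'',S'].$$
Moreover, $\omega_r\le1$ on stochastic matrices, and $\kappa_r$ is invariant under positive scalings of rows and columns.

The proof uses three lemmas, which are stated and proved after it.

**Proof of Theorem 1.** Define
$$A_t(\theta)_{ij}=\exp\big(b_t(i,j)+\langle w_t(i,j),X^t_\theta\rangle\big),$$
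and let $A_{T+1}$ be the all-ones matrix. For an interval $I$ of positions, let $A_I$ be the ordered product. Then $Z(X_\theta)$ is an entry of $A_{[1,T+1]}(\theta)$, and there are at most $e^\Lambda$ positions.

Except with probability $e^{-\Lambda}/2$, all inner products $\langle w_t(i,j),X^t\rangle$ and $\langle w_t(i,j),Y^t\rangle$ have modulus at most $3\Lambda$. We work on this event. All exponents then have modulus at most $10\Lambda$ for $|\theta|\le1$, which has two consequences.

- **(F1)** For real $|\theta|\le1$, any two entries of $A_I(\theta)$ are within a factor $e^{40\Lambda}$. To see this, change the first and last state of each path.
- **(F2)** If an entry $a(\theta)$ of $A_I(\theta)$ has no zero in $|\theta|<R\le1$, then $|\log(a(\theta)/a(0))|\le C\Lambda T$ for $|\theta|\le R/2$. Indeed, the real part is at most $20\Lambda T$, and the Borel–Carathéodory inequality applies.

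*Step 1: Cells.* Call a nonempty interval $I$ *$r$-collapsed* if $\kappa_r(A_I)\le1/2$. This property passes to larger intervals.

For each $r\le k+1$, partition the positions from left to right into *$r$-cells*. Each cell is the shortest interval that is $r$-collapsed with probability at least $1/2$ under $\gamma$. The last cell may end before reaching this probability, in which case we call it incomplete. The partition is deterministic. The $(k+1)$-cells are single positions, and there is only one $1$-cell, because $\kappa_1=1$.

For a fixed level $r$ and a fixed real $\theta$, the following hold except with probability $2e^{-2\Lambda}$.

- **(a)** Every union of $12m$ consecutive complete $r$-cells has $\kappa_r\le2^{-3m}\le e^{-4\Lambda}$.
- **(b)** From every $r$-cell one can delete at most $3m$ positions so that no remaining interval is $r$-collapsed.

For (a), distinct cells collapse independently. By Hoeffding's inequality, fewer than $3m$ of $12m$ complete cells collapse with probability at most $e^{-3\Lambda}$.

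For (b), scan the cell from the left. Delete a position as soon as the interval since the previous deletion is collapsed, and also delete the last position. By independence and the minimality of the cell, each further deletion before the last position has conditional probability at most $1/2$. So a given cell fails with probability at most $2^{-3m}$. A union bound proves (a) and (b).

*Step 2: The induction.* For small constants $c_1,c_2$, define
$$R_{k+1}=1,\qquad R'_r=c_1\Lambda^{-4}R_{r+1},\qquad R_r=c_2\Lambda^{-6}R'_r .$$
Let $\Theta_r=G(R'_r)\cup\{0\}$. Except with probability $e^{-\Lambda}/2$, (a) and (b) hold at all levels and at all angles in $\bigcup_r\Theta_r$. The rest of the proof is deterministic. We show, by downward induction on $r$:

> **H($r$).** If $I$ lies in an $r$-cell, no entry of $A_I(\theta)$ vanishes for $|\theta|<R_r$.

H($k+1$) is obvious. H(1) and (F2) give the theorem. So assume H($r+1$).

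*Step 3: Short intervals.* Let $I$ lie in an $(r+1)$-cell, and put $\ell_{ij}(\theta)=\log(A_I(\theta)_{ij}/A_I(0)_{ij})$. On $|\theta|<R_{r+1}/2$, the function $\ell_{ij}-\ell_{11}$ is bounded by $C\Lambda T$, by (F2). For real $\theta$ it is bounded by $C\Lambda$, by (F1). Lemma 1 gives
$$|\ell_{ij}(\theta)-\ell_{11}(\theta)|\le C\Lambda^3|\theta|/R_{r+1}\qquad\text{for }|\theta|\le R_{r+1}/(16m).$$

Call an interval *short* if it meets at most $12m$ of the $(r+1)$-cells. Let $\eta$ be the constant of Lemma 3. Multiplying over the pieces of a short interval $I$ and taking $c_1$ small, we obtain
$$A_I(\theta)_{ij}=c_I(\theta)\,A_I(0)_{ij}\,(1+\xi_{ij}(\theta)),\qquad|\xi_{ij}(\theta)|\le\eta\quad\text{for }|\theta|<R'_r.\tag{A.1}$$
Here $c_I$ is the product of the factors $e^{\ell_{11}}$. It is analytic, has no zero, is positive for real $\theta$, and satisfies $c_I(0)=1$.

*Step 4: Normalization.* Fix an interval $(s,t]$ inside an $r$-cell and a column $j_0$. We may assume $t\ge s+2$. For $s\le u<t$, let $h_u=A_{(u,t]}(0)e_{j_0}$. For $I=(u,v]\subseteq(s,t-1]$, put
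$$P_I(\theta)=\operatorname{diag}(h_u)^{-1}A_I(\theta)\operatorname{diag}(h_v).$$
These matrices multiply along adjacent intervals, and $P_I(0)$ is stochastic. By (F1), for real $\theta$ the entries of $P_I(\theta)$ are within a factor $e^{120\Lambda}$ of each other. Hence, if $I$ is not $r$-collapsed at $\theta$,
$$\omega_r(P_I(\theta))\ge e^{-121k\Lambda}\|P_I(\theta)\|^r.\tag{A.2}$$

*Step 5: Runs.* Delete from $(s,t-1]$ the positions given by (b) for all angles in $\Theta_r$. These are $O(\Lambda^2)$ positions. Every interval that avoids them satisfies (A.2) on $\Theta_r$.

Split each remaining maximal interval into *blocks* of $12m$ complete $(r+1)$-cells and at most two short leftovers. Let $P_1,\dots,P_N$ be the matrices $P_I/c_I$ of its blocks. Conditions (i), (ii) and (iii) of Lemma 3 hold with $R=R'_r$, by (A.1), (a) and (A.2), respectively.

Now apply (A.2) at $\theta=0$ and use submultiplicativity, separately for odd and even $j$. Since $1-y\le-\log y$, this gives
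$$\sum_{j<N}\big(1-\omega_r(P_j(0)P_{j+1}(0))\big)\le C\Lambda .$$
Cutting greedily, we divide the blocks into $O(\Lambda)$ consecutive *runs* that also satisfy condition (iv).

*Step 6: Multiplication.* We have written $(s,t-1]$ as a concatenation of $O(\Lambda^3)$ intervals, each of which is short or a run. Put $R''=cR'_r/\Lambda^3$. By (A.1) or Lemma 3, each such interval $I$ has an analytic scalar $\sigma_I$ without zeros such that $\sigma_I(0)=1$ and $\|P_I/\sigma_I\|\le C$ on $|\theta|<R''$. Schwarz's lemma gives
$$\|P_I(\theta)/\sigma_I(\theta)-P_I(0)\|\le C|\theta|/R''.$$
For $c_2$ small and $|\theta|<R_r$, the product $\tilde P(\theta)$ of these normalized matrices is therefore within $1/4$ of a stochastic matrix.

The last factor is $A_t(\theta)e_{j_0}=\operatorname{diag}(h_{t-1})y(\theta)$, where $|y_i(\theta)-1|\le C\Lambda|\theta|\le1/4$. Thus every coordinate of $\tilde Py$ is within $9/16$ of $1$. The entry $(i,j_0)$ of $A_{(s,t]}(\theta)$ equals $h_s(i)\,(\tilde Py)_i\prod_I\sigma_I$, which is nonzero. This proves H($r$). □

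**Lemma 1.** *Let $f$ be analytic on $|\theta|<R$, with $|f|\le8^mK$ there and $|f|\le K$ on $G(R)$. Then, for $|\theta|\le R/(8m)$,*
$$|f(\theta)|\le13mK\qquad\text{and}\qquad|f(\theta)-f(0)|\le208m^2K|\theta|/R .$$

*Proof.* By Cauchy's estimates, the Taylor polynomial $p$ of degree $m$ is within $K/7$ of $f$ on $|\theta|\le R/8$. Expand $p(\theta)=\sum_{j\le m}a_jT_j(8\theta/R)$ in Chebyshev polynomials. Discrete orthogonality on the nodes gives $|a_j|\le16K/7$. Since $|T_j(u)|\le e^{j|u|}$ for complex $u$, the first bound follows. The second follows from the first by Schwarz's lemma. □

**Lemma 2.** *Let $Y_j=U_jV_j+E_j$ and $V_jU_{j+1}=D_j+F_j$. Suppose that all $U_j$, all $V_j$ and all products $D_s\cdots D_t$ have norm at most $K\ge1$. With $\Sigma=\sum_j\|E_j\|+\sum_j\|F_j\|$,*
$$\|Y_1\cdots Y_N-U_1D_1\cdots D_{N-1}V_N\|\le K^3\big(e^{K^3\Sigma}-1\big).$$

*Proof.* Expand each $Y_j$, and then each adjacent pair $V_jU_{j+1}$. A term with $l$ error factors has at most $l+1$ stretches without errors. Each stretch is a product of consecutive $D_j$, possibly with one $U$ before it and one $V$ after it, so its norm is at most $K^3$. Now sum over the nonempty sets of error factors. □

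The last lemma is the core of the argument. It shows that a run consists of $r$ nearly isolated strands. Positivity forces these strands to have comparable weights at the real nodes, and Lemma 1 carries the comparison to complex angles.

**Lemma 3.** *There is $\eta=\eta(k)>0$ with the following property. Let $1\le r\le k$ and $N\le e^\Lambda$. Let $P_1,\dots,P_N$ be $k\times k$ matrices that are analytic on $|\theta|<R$, positive for real $\theta$, and stochastic at $\theta=0$. Assume:*

*(i) $|P_j(\theta)-P_j(0)|\le\eta P_j(0)$ entrywise.*

*(ii) On $G(R)$, all minors of order $r+1$ of each $P_j$ have modulus at most $e^{-2\Lambda}$.*

*(iii) On $G(R)$, every product $P=P_s\cdots P_t$ satisfies $\omega_r(P)\ge e^{-121k\Lambda}\|P\|^r$.*

*(iv) $\sum_{j<N}\big(1-\omega_r(P_j(0)P_{j+1}(0))\big)\le\eta$.*

*Then on $|\theta|<cR/\Lambda^3$ there is an analytic function $\sigma$ without zeros such that $\sigma(0)=1$ and $\|P_1\cdots P_N\|\le C|\sigma|$.*

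*Proof.* For $N\le3$, take $\sigma=1$. The constants below do not depend on $\eta$, once $\eta$ is small.

By Lemma 1, the minors in (ii) are at most $\zeta:=13me^{-2\Lambda}$ on
$$\Omega:=G(R)\cup\{|\theta|\le R/(8m)\}.$$
Put $\epsilon_j=\zeta+1-\omega_r(P_j(0)P_{j+1}(0))$ for $j<N$, and $\epsilon_j=0$ for $j\ge N$. Put $\delta_j=\epsilon_j+\epsilon_{j+1}+\epsilon_{j+2}$. Since $\Lambda$ is large, $\sum_j\delta_j\le6\eta$. We use two elementary facts.

**Fact A.** Let $V$ be stochastic, with $r$ rows and at most $k$ columns, and let $\omega_r(V)\ge1-\epsilon$ with $\epsilon<k^{-2}$. Then there are distinct columns $q_1,\dots,q_r$ with $V_{aq_a}\ge1/k$ and $V_{bq_a}\le k\epsilon$ for $b\ne a$. In particular, if $V$ is square, it is within $O(\epsilon)$ of a permutation matrix.

Indeed, bounding determinants by permanents shows that independent draws from the rows are all distinct with probability at least $1-\epsilon$. So distinct rows have inner product at most $\epsilon$. Let $q_a$ be the position of a largest entry of row $a$.

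**Fact B.** Let $V$ consist of $r$ rows of $P$. Let $\Pi$ be a $k\times r$ matrix of zeros and ones with $|\det V\Pi|\ge c$. If the minors of order $r+1$ of $P$ are at most $\zeta$, then
$$P=P\Pi(V\Pi)^{-1}V+O(\zeta).$$

Indeed, by Schur's determinant formula and Cauchy–Binet, each entry of the difference, multiplied by $\det V\Pi$, is a bounded linear combination of these minors.

*Strands at $\theta=0$.* For $j<N$, choose $r$ rows that attain $\omega_r(P_jP_{j+1})$, and let $V_j$ consist of these rows of $P_j$. Then
$$\omega_r(V_j)\ge\omega_r(V_jP_{j+1})\ge1-\epsilon_j.$$
Apply Fact B with $\Pi$ selecting the columns from Fact A. The matrix $(V_j\Pi)^{-1}$ is within $O(\epsilon_j)$ of a bounded positive diagonal matrix. Hence $P_j=U'V_j+O(\epsilon_j)$ for some $U'\ge0$. The row sums of $U'$ are $1+O(\epsilon_j)$. After normalizing them,
$$P_j=\bar U_jV_j+O(\epsilon_j)\qquad\text{with $\bar U_j$ stochastic.}$$
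For $j\le N-2$, it follows that $|\det(V_j\bar U_{j+1})|\ge1-O(\epsilon_j+\epsilon_{j+1})$. By Fact A, we can order the rows of $V_2,V_3,\dots$ successively so that
$$V_j\bar U_{j+1}=\mathrm{Id}+O(\epsilon_j+\epsilon_{j+1}).$$

Assign each state $q$ to an index $a$ that maximizes $\bar U_{j+1}(q,a)$, and let $\Pi_j$ be the $k\times r$ indicator matrix of this assignment. If $q$ is not assigned to $a$, then $\bar U_{j+1}(q,a)\le1/2$. So row $a$ of $V_j$ puts mass $O(\epsilon_j+\epsilon_{j+1})$ on such states. Consequently,
$$S_j:=V_j\Pi_j=\mathrm{Id}+O(\epsilon_j+\epsilon_{j+1}),\qquad S'_j:=V_jP_{j+1}\Pi_{j+1}=\mathrm{Id}+O(\delta_j),$$
for $j\le N-2$ and $j\le N-3$, respectively.

*Strands at other angles.* Keep the row indices and the matrices $\Pi_j$ fixed, and define $V_j,S_j,S'_j$ for all $\theta$ by the same formulas. At $\theta=0$ their entries are sums of nonnegative terms, so by (i) they change only by factors $1+O(\eta)$. The off-diagonal entries of $S_j$ and $S'_j$ therefore keep the bounds above, and the diagonal entries are $1+O(\eta)$. Put
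$$U_j=P_j\Pi_jS_j^{-1},\qquad D_j=\operatorname{diag}\big(S'_j(a,a)/S_{j+1}(a,a)\big)_{a\le r}.$$
By Fact B and the identity $V_jU_{j+1}=S'_jS_{j+1}^{-1}$, we have on $\Omega$
$$P_j=U_jV_j+O(\delta_j),\qquad V_jU_{j+1}=D_j+O(\delta_j).\tag{A.3}$$

For $s\le t\le N-2$, define the log-weight of strand $a$ by
$$\lambda^a_{st}:=\sum_{j=s}^{t-1}\log D_j(a,a).$$
It is analytic and bounded by $N$ on $|\theta|<R$. It is real for real $\theta$, and $|\lambda^a_{st}(0)|\le1/4$.

*Comparison at the nodes.* Fix $\theta\in G(R)$, and let $P^a_j=P_j\operatorname{diag}(\Pi_je_a)$. Then $0\le P_j^a\le P_j$ entrywise. The bound on the off-diagonal entries of $S_j$ gives $V_j\operatorname{diag}(\Pi_je_a)=e_ae_a^\top V_j+O(\delta_j)$. By (A.3),
$$P_j^a=(U_je_a)(e_a^\top V_j)+O(\delta_j),\qquad(e_a^\top V_j)(U_{j+1}e_a)=D_j(a,a)+O(\delta_j).$$
Divide the factors with $j<t$ by $D_j(a,a)$ and apply Lemma 2. This yields
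$$e^{-\lambda^a_{st}}P_s^a\cdots P_t^a=U_se_ae_a^\top V_t+O(\eta).$$
The vector $U_se_a$ has an entry equal to $1$, and the row $e_a^\top V_t$ has sum at least $1-\eta$. By positivity,
$$\|P_s\cdots P_t\|\ge\tfrac12\exp\big(\max_a\lambda^a_{st}\big).\tag{A.4}$$

Next, (A.3) shows that $\wedge^rP_j$ is within $O(\delta_j)$ of the rank-one matrix $(\wedge^rU_j)(\wedge^rV_j)$. It also gives $(\wedge^rV_j)(\wedge^rU_{j+1})=\det D_j+O(\delta_j)$. Dividing by $\det D_j$ and applying Lemma 2 again, we get
$$\omega_r(P_s\cdots P_t)\le C\exp\Big(\sum_a\lambda^a_{st}\Big).\tag{A.5}$$

Together, (iii), (A.4) and (A.5) give $\sum_a\lambda^a_{st}\ge r\max_a\lambda^a_{st}-C\Lambda$. Hence $|\lambda^a_{st}-\lambda^1_{st}|\le C\Lambda$ on $G(R)$.

*Comparison on a disc.* Lemma 1 now gives $|\lambda^a_{st}-\lambda^1_{st}|\le1$ on $|\theta|<cR/\Lambda^3$, for all $a,s,t$. On this disc, all consecutive products of the matrices $D_j/D_j(1,1)$ have norm at most $e$. A final application of Lemma 2 to (A.3) gives
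$$\|P_1\cdots P_{N-2}\|\le C\,|\exp\lambda^1_{1,N-2}|.$$
The last two factors have norm at most $2$ each. Take $\sigma(\theta)=\exp\big(\lambda^1_{1,N-2}(\theta)-\lambda^1_{1,N-2}(0)\big)$. □

## B. Proofs of Results in Section 3.2

**Proof of Theorem 2.** *Removing small scores.* Remove from $L$ every term with $\gamma(Z_a>e^{-4\Lambda})\le e^{-4\Lambda}$. Outside a set of measure $e^{-3\Lambda}$, this changes $L$ by at most $e^{-4\Lambda}$. Since $0\le\partial q/\partial L\le\beta/\tau\le e^{2\Lambda}$, it changes $q$ by at most $e^{-\Lambda}/2$ in $L^2(\gamma)$. It remains to approximate the modified $q$ within $e^{-\Lambda}/2$. If now $L=0$, take $p=0$.

*The other scores are moderate.* For a remaining index $a$, the function $f_a=\log Z_a$ is convex. Let $\Phi$ be the standard normal distribution function. By Ehrhard's (1983) inequality,
$$g(u):=\Phi^{-1}\big(\gamma(f_a\le u)\big)$$
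is concave. Since $a$ was not removed, $g(-4\Lambda)\le3\sqrt\Lambda$. Markov's inequality gives $\gamma(f_a>9\Lambda)\le2e^{-9\Lambda}$, so $g(9\Lambda)\ge4\sqrt\Lambda$. By concavity,
$$g(-95\Lambda)\le8g(-4\Lambda)-7g(9\Lambda)\le-4\sqrt\Lambda .$$
Thus $\gamma(|f_a|>95\Lambda)\le2e^{-8\Lambda}$. This also holds if $g(9\Lambda)=\infty$, because $f_a$ is then constant.

*Analytic continuation.* Apply Theorem 1 with $8\Lambda$ to each remaining score, and call the resulting radius $R$. Except with probability $e^{-6\Lambda}$, its conclusion holds for all $a$, and in addition $|f_a(X_\theta)|\le95\Lambda$ on $G(R)\cup\{0\}$.

On this event, Lemma 1 gives
$$|f_a(X_\theta)-f_a(X)|\le\frac1{4\beta}\qquad\text{for }|\theta|\le\varrho:=c\beta^{-1}\Lambda^{-10k-3}.$$
It follows that $|L(X_\theta)/L(X)-1|\le1/(3\beta)$. So $L(X_\theta)^\beta$ is analytic on this disc, with argument in $[-1/2,1/2]$. Hence $q(X_\theta)$ is analytic there and has modulus at most $1$.

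*Hermite tails.* Put $h=\varrho/(2em)$ and
$$\Delta=\sum_{l=0}^m(-1)^l\binom ml q(X_{lh}).$$
On the event above, Cauchy's estimate gives $|\Delta|\le h^mm!\,(2/\varrho)^m\le e^{-m}$. We always have $|\Delta|\le2^m$. Therefore
$$E\Delta^2\le e^{-2m}+4^me^{-6\Lambda}\le e^{-2\Lambda}/4 .$$

Let $v_j$ be the squared norm of the degree-$j$ Hermite component of $q$. Then $E\,q(X_\theta)q(X_{\theta'})=\sum_jv_j\cos^j(\theta-\theta')$. Write $\cos^j\theta=Ee^{i\theta S_j}$, where $S_j$ is a sum of $j$ random signs. By Jensen's inequality,
$$E\Delta^2=\sum_jv_j\,E|1-e^{ihS_j}|^{2m}\ge\sum_jv_j(2-2\cos^jh)^m\ge\sum_{j\ge2/h^2}v_j .$$
So it suffices to truncate the Hermite expansion at degree $2/h^2\le C\beta^2\Lambda^{20k+8}$. □

**Proof of Corollary 3.** Let $R$ be the radius in Theorem 1. We may assume $\theta\le R/2$. Suppose that the conclusion of Theorem 1 holds for both scores and that $|f(X)-\rho|>e^{-\Lambda}$. Then Jensen's formula shows that $u\mapsto f(X_u)-\rho$ has $O(\Lambda)$ zeros in $|u|\le R/2$.

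Put $J=\lfloor R/(2\theta)\rfloor$. On this event, the sequence $\phi(X_{l\theta})$, $0\le l\le J$, changes value $O(\Lambda)$ times. Otherwise it changes at most $J$ times. Each of the $J$ steps has the same probability of a change, so the claim follows by taking expectations. □

## C. Proofs of Results in Section 4.2

**Proof of Theorem 5.** Part (a) follows from $E_\gamma\hat\phi\le\operatorname{tr}\hat W\le\alpha$. For (b), we construct a good feasible point. Put
$$\eta=\frac{\alpha\varepsilon\nu}{50},\quad\beta=\frac{12}\varepsilon,\quad\ell=\Big\lceil\log\frac{2k^2TM}\eta\Big\rceil,\quad\Lambda=64\ell,\quad J=64\ell T,\quad B=\frac{100J}\eta .$$
Then $\eta\ge e^{-\ell}$ and $J\le B\le e^{4\ell}$. By the assumption on $D$, every polynomial that is squared below has degree at most $D$.

*Step 1: Large means.* Call a transition $(t,i,j)$ of a component *large* if its mean $\mu$ satisfies $\|\mu\|>8\sqrt\ell$. Write $Q=Q_{\rm l}+Q_{\rm s}$, where $Q_{\rm l}$ is the contribution of the paths that use a large transition. Let $|Q_{\rm l}|$ denote its mass. Summing over all large transitions of all components, put
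$$F_1(x)=\sum\Big(\frac{\langle x^t,\mu\rangle}{4\sqrt\ell\,\|\mu\|}\Big)^{2\ell}.$$
Gaussian moment bounds give $E_\gamma F_1\le k^2TM\,8^{-\ell}\le\eta$. Given a path that uses a large transition, $F_1\ge1$ with probability at least $1-e^{-8\ell}\ge1-\eta$.

*Step 2: Bounded scores.* In each component, set the probabilities and means of the large transitions to zero. Then add $\eta/(2kT)$ to every transition probability. This gives a finite measure $\bar Q\ge Q_{\rm s}$, and $\bar Q-Q_{\rm s}$ has mass at most $(1+\eta/2T)^T-1\le\eta$.

The density $L=d\bar Q/d\gamma$ satisfies the assumptions of Theorem 2. It continues to do so when all means are multiplied by a number in $[0,1]$. We can also write $\bar Q=\int N(v,\mathrm{Id})\,\pi(dv)$, where $\pi$ has mass at most $2$ and is supported on $\|v\|^2\le J$.

*Step 3: A smooth test.* Let $q=L^\beta/(\tau^\beta+L^\beta)$, where $\tau$ is the smallest number with $\tau\ge1/\beta$ and $E_\gamma q^2\le\alpha$. Either $E_\gamma q^2=\alpha$ or $\tau=1/\beta$.

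With $u=|\log(L/\tau)|$, a separate check of the cases $L>\tau$ and $L\le\tau$ gives
$$(\mathbf 1[L>\tau]-q^2)(L-\tau)\le2Lue^{-\beta u}\le L/\beta .$$
Hence every test $\phi$ with $E_\gamma\phi\le\alpha$ satisfies
$$\int(\phi-q^2)\,d\bar Q\le E_\gamma\big[(\phi-q^2)(L-\tau)\big]+\tau(\alpha-E_\gamma q^2)\le3/\beta .$$
Therefore
$$\mathrm{pow}_Q(\alpha)\le|Q_{\rm l}|+\int q^2d\bar Q+\varepsilon/4.\tag{C.1}$$

Let $p$ be the polynomial that Theorem 2 gives for $q$. Since $|\min(1,p^2)-q^2|\le2|p-q|$,
$$E_\gamma|p^2-q^2|\le\eta,\qquad\int_{L\le B}|\min(1,p^2)-q^2|\,d\bar Q\le2Be^{-\Lambda}\le\eta.\tag{C.2}$$

*Step 4: The region $L>B$.* Given an input $X$, put $\mathcal W(s)=sX+\mathcal B(s)$, where $\mathcal B$ is an independent standard Brownian bridge in $\mathbb R^{dT}$. If $X\sim N(v,\mathrm{Id})$, then $\mathcal W$ is a Brownian motion with drift $v$. We extend $\gamma$ and $\bar Q$ to include the bridge. For $s_j=j/J$ with $0\le j\le J$, let
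$$\mathcal L_j=\int\exp\big(\langle v,\mathcal W(s_j)\rangle-s_j\|v\|^2/2\big)\,\pi(dv).$$
This is the density of $\bar Q$ with respect to $\gamma$ for the path up to time $s_j$. We have $\mathcal L_0\le2$ and $\mathcal L_J=L(X)$. By the Cauchy–Schwarz inequality,
$$\int\frac{\mathcal L_j}{\mathcal L_{j-1}}\,d\bar Q=E_\gamma\frac{\mathcal L_j^2}{\mathcal L_{j-1}}\le\int e^{\|v\|^2/J}\pi(dv)\le2e .$$
So all these ratios are at most $B$, outside a set of $\bar Q$-measure $2eJ/B\le\eta$. Outside that set, $L(X)>B$ implies that $B<\mathcal L_j\le B^2$ for some $j\ge1$.

For $j\ge1$, put $Y_j=\mathcal W(s_j)/\sqrt{s_j}$. Then $\mathcal L_j=L_j(Y_j)$, where $L_j$ is obtained from $L$ by multiplying all means by $\sqrt{s_j}$. The vector $Y_j$ has law $\gamma$ under $\gamma$, and law $L_j\gamma$ under $\bar Q$.

Let $p_j$ be the polynomial that Theorem 2 gives for $q_j=L_j/(B+L_j)$, and define
$$\tilde F=16\sum_{j=1}^Jp_j(Y_j)^2,\qquad F_2(x)=E[\tilde F\mid X=x].$$
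For a fixed bridge, $Y_j$ is affine in $X$. Thus $F_2$ is an average of sums of squares, and it has the form $F_W$ with $W\succeq0$. Since $q_j^2\le L_j/B$,
$$E_\gamma F_2\le16J\,(4/B+2e^{-2\Lambda})\le\eta .$$

If $B<\mathcal L_j\le B^2$ and $\tilde F<1$, then $q_j(Y_j)>1/2$ and $|p_j(Y_j)|<1/4$. By Chebyshev's inequality, the $\bar Q$-measure of this event, summed over $j$, is at most $16JB^2e^{-2\Lambda}\le\eta$. Jensen's inequality now gives
$$\int_{L>B}\big(1-\min(1,F_2)\big)\,d\bar Q\le\bar Q(L>B,\ \tilde F<1)\le2\eta.\tag{C.3}$$

*Step 5: A feasible point.* Let $F_0=p^2+F_1+F_2$. Then $E_\gamma|F_0-q^2|\le3\eta$, so
$$E_\gamma F_0\le\alpha+3\eta,\qquad E_\gamma\max(0,F_0-1)\le3\eta .$$
Steps 1 and 2, together with (C.1)–(C.3), give
$$E_Q\min(1,F_0)\ge|Q_{\rm l}|+\int q^2d\bar Q-5\eta\ge\mathrm{pow}_Q(\alpha)-\varepsilon/4-5\eta .$$

If $E_\gamma F_0>\alpha$, scale $F_0$ down to mean $\alpha$. This loses at most $3\eta/\alpha$ in the last bound. Otherwise, take the convex combination of $F_0$ and the constant $1$ that has mean $\alpha$. This loses nothing. Neither operation increases $\max(0,F_0-1)$.

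The resulting function $F$ is feasible for (P) and satisfies $E_\gamma\min(1,F)\ge\alpha-3\eta$. By the choice of $\eta$,
$$E_P\min(1,F)\ge(1-\nu)\alpha+\nu\big(\mathrm{pow}_Q(\alpha)-\varepsilon/2\big).$$

*Step 6: Estimation.* For a $[0,1]$-valued class of pseudo-dimension $V$, with probability at least $1-\delta$ all empirical means are within $O(\sqrt{(V+\log(1/\delta))/n})$ of their expectations (Li et al., 2001).

The functions $\min(1,F_W)$ arise by applying a monotone map to a linear space of dimension at most $N_D^2$, so $V\le N_D^2$. Our choice of $n$ makes the uniform deviation at most $\varepsilon\nu/8$. Problem (P) maximizes the empirical mean of $\min(1,F_W)$, and it is solved to accuracy $\varepsilon\nu/4$. Hence
$$(1-\nu)E_\gamma\hat\phi+\nu E_Q\hat\phi=E_P\hat\phi\ge(1-\nu)\alpha+\nu\big(\mathrm{pow}_Q(\alpha)-\varepsilon\big).$$
Together with (a), this proves (b). □

## D. Proofs of Results in Section 5

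**Proof of Theorem 6.** We nest sparse mixtures, by analogy with the iterated constructions for the coin problem. Put $h=k-1$, $\lambda=(\log T)/(20h)$ and $p=e^{-10\lambda}$. Expectations are under $\gamma$, and $o(1)$ refers to $T\to\infty$.

*Construction.* Let $L_0(x)=e^{\sqrt\lambda x-\lambda/2}$. For $1\le j\le h$, define
$$L_j=\prod_{b=1}^{B_j}\big(1-p+pL_{j-1}^{(b)}\big),$$
where the copies of $L_{j-1}$ act on consecutive disjoint blocks. Here
$$y_j=p^2\operatorname{Var}L_{j-1},\qquad B_j=\lceil a_j/y_j\rceil,$$
with $a_j=\lambda$ for $j<h$ and $a_h=1$.

We have $EL_j^2=(1+y_j)^{B_j}$ and $EL_j^4\le(1+6y_j+10p^3EL_{j-1}^4)^{B_j}$. Starting from $EL_0^2=e^\lambda$ and $EL_0^4=e^{6\lambda}$, induction gives
$$y_j\le e^{-18\lambda},\qquad B_j\le e^{20\lambda},\qquad EL_j^2=e^{a_j+o(1)},\qquad EL_j^4\le e^{6a_j+o(1)}.$$
So $L:=L_h$ depends on at most $T$ positions. Pad with pure noise and let $Q=L\gamma$.

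Under $Q$, each block is independently active with probability $p$. A position has mean $\sqrt\lambda$ if all $h$ blocks containing it are active, and mean zero otherwise. It suffices to remember the level of the largest inactive block containing the current position, or that there is none. Hence $Q\in\mathcal Q_{k,1}$.

The moment bounds and Hölder's inequality show that $E|L-1|$ is at least an absolute constant. So there is an absolute $\varepsilon_0>0$ and a test $\phi^*$ with $E_Q\phi^*-E\phi^*\ge4\varepsilon_0$. The test $(1+\phi^*-E\phi^*)/2$ then shows that $\mathrm{pow}_Q(1/2)\ge1/2+2\varepsilon_0$.

*A slightly weaker signal is almost undetectable.* Let $\chi_j(u)$ be the variance of $L_j$ when the mean $\sqrt\lambda$ is replaced by $\sqrt{u\lambda}$, for $0<u\le1$. Put $\Delta_j=\log(\chi_j(1)/\chi_j(u))\ge0$. Then $\Delta_0\ge(1-u)\lambda$. For $1\le j<h$,
$$e^{-\Delta_j}\le\frac{1+\chi_j(u)}{1+\chi_j(1)}=\Big(\frac{1+y_je^{-\Delta_{j-1}}}{1+y_j}\Big)^{B_j}\le\exp\Big(-\frac\lambda4\min(1,\Delta_{j-1})\Big).$$
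Take $1-u=A(4/\lambda)^h$ for a large absolute constant $A$. Then $\Delta_{h-1}\ge A$, and so
$$\chi_h(u)\le\exp(2e^{-A})-1\le\varepsilon_0^2/4 .$$

*Low-degree tests do not notice the weakening.* A feasible $F_W$ equals $\|\mathbf p\|^2$ for a vector $\mathbf p$ of polynomials of degree at most $D$ with $E\|\mathbf p\|^2\le1/2$. The test $\phi=\min(1,\|\mathbf p\|^2)$ is a $2$-Lipschitz function of $\mathbf p$.

Let $X,X'$ be $\sqrt u$-correlated standard Gaussians, and let $\mathcal N$ be the corresponding self-adjoint noise operator. The Hermite expansion gives
$$\|\phi-\mathcal N\phi\|_2^2\le4E\|\mathbf p(X)-\mathbf p(X')\|^2\le4D(1-u).$$
The function $\mathcal NL$ is the likelihood ratio of the weakened signal, and $\|L-1\|_2\le2$. Therefore
$$E_Q\phi-E\phi=\langle\phi,\mathcal NL-1\rangle+\langle\phi-\mathcal N\phi,L-1\rangle\le\varepsilon_0/2+4\sqrt{D(1-u)} .$$
For $D\le c(\log T)^h$, this is at most $\varepsilon_0$. Since $E\phi\le1/2$, the theorem follows. □

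**Proof of Proposition 7.** Encode each of the $T$ bits of a labeled example as $\pm4\sqrt{\log T}$ plus standard Gaussian noise. Random labels give a known two-state law $P_0$. A noisy parity gives a law $Q\in\mathcal Q_{4,1}$, whose state consists of the current bit and the running parity.

The signs of the observations recover all bits with probability $1-o(1)$. So checking the true parity on the signs succeeds with probability $1/2$ under $P_0$ and $3/4-o(1)$ under $Q$.

An algorithm as in (b), with nominal law $P_0$, therefore returns a test with $E_Q\phi-E_{P_0}\phi\ge0.15-o(1)$. An algorithm as in (a) yields such a test by comparing its density with that of $P_0$. Now compare the averages of $\phi$ on fresh encoded examples and on simulated samples from $P_0$. For random labels the two expectations are equal. This distinguishes noisy parities from random labels, contrary to the assumption. □
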